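\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\K}{\mathsf{K}}
\newcommand{\dK}{\widehat{\mathsf{K}}}
\newcommand{\Kw}{\mathsf{Kw}}
\newcommand{\us}[2]{\mathsf{All}(#1,#2)}
\newcommand{\es}[2]{\mathsf{Some}(#1,#2)}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\LNES}{\mathsf{L}_{NES}}
\newcommand{\LDES}{\mathsf{L}_{DES}}
\newcommand{\SD}{\mathbb{D}_\Lambda}
\newcommand{\SF}{\mathbb{S}_\Lambda}
\newcommand{\rl}[3]{$\dfrac{#1}{#2}$\ {\small #3}}
\renewcommand{\phi}{\varphi}

\title{Epistemic Syllogistic \emph{De Re} and \emph{De Dicto}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

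\begin{abstract}
Li and Wang axiomatized a multi-agent syllogistic with \emph{de re} knowledge over constant-domain T, S4 and S5 models, using \emph{reductio ad absurdum}. We extend their strong completeness theorem to a language that also has nested \emph{de dicto} modalities, and to every class of serial frames defined by path conditions. Four rules suffice to link the two readings. For the \emph{de re} fragment we obtain completeness without \emph{reductio}. Over T, S4 and S5 with a fixed finite set of agents, consequence is in polynomial time for the \emph{de re} fragment and in PSPACE for the full language, where it is PSPACE-complete if there are at least three agents. Finally, no system of sound rule schemata with boundedly many term variables is complete if we add knowing-whether terms, add Boolean connectives on formulas, or admit arbitrary frames for two or more agents. The same holds for Protin's Aristotelic Modal Logic.
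\end{abstract}

\section{Introduction}
A modality in a categorical sentence can govern a term (\emph{de re}) or the whole sentence (\emph{de dicto}). Readers of Aristotle have long argued over which of the two his modal syllogistic requires. Ordinary reasoning about knowledge uses both, often in a single step:
\[
\frac{\text{It is \emph{known} that all $A$ are $B$}\qquad \text{Some $C$ is \emph{known} to be $A$}}{\text{Some $C$ is \emph{known} to be $B$}}
\]
In first-order modal logic the premises are $\K\forall x(Ax\to Bx)$ and $\exists x(Cx\land\K Ax)$. The inference is valid, and it ceases to be so if the first $\K$ is dropped. From the standpoint of natural logic \cite{Moss15}, one would like to derive all such inferences without leaving the syllogistic language.

Li and Wang \cite{LW23} did this for the \emph{de re} reading. Their main theorem gives strongly complete systems over T, S4 and S5 models for a language $\LNES$ with nested knowledge inside terms. It builds on Moss's syllogistic with complements \cite{Moss11}. Among the problems they leave open are the \emph{de dicto} reading, a direct system without \emph{reductio ad absurdum} (RAA), the computational complexity, and an axiomatization for the full language of Protin's Aristotelic Modal Logic (AML) \cite{Protin}. We address all four.

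Our main result is a strong completeness theorem for the language $\LDES$, in which modalities can be nested both inside terms and in front of sentences. It covers constant-domain models on any class of serial frames defined by path conditions. These classes include T, S4, S5 and KD45, as well as classes in which the agents have different logics or interact. Complete axioms for the whole one-variable fragment over such frames are known from work on products of modal logics \cite{GS98,GKWZ}. However, completeness does not pass to sublanguages. We show that even the Boolean closure of $\LDES$, which lies between $\LDES$ and the one-variable fragment, has no complete system of sound schemata with boundedly many term variables.

Section~\ref{sec.pre} recalls $\LNES$ and defines the frame classes. Section~\ref{sec.des} introduces $\LDES$ and the proof systems. Section~\ref{sec.comp} proves the main theorem, and shows that RAA is not needed for $\LNES$. Section~\ref{sec.cx} gives complexity bounds over T, S4 and S5. Section~\ref{sec.lim} contains the negative results, including the one for AML. Some remaining questions are listed at the end.

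\section{Preliminaries}\label{sec.pre}
Fix a countably infinite set $U$ of predicates and a non-empty countable set $I$ of agents.

\begin{definition}[Language $\LNES$]
\emph{Categorical sentences} $\phi$ and \emph{terms} $g$ are given by
\[
\phi::=\us{g}{g}\mid\es{g}{g},\qquad g::=A\mid\neg A\mid\K_ig\mid\dK_ig\qquad(A\in U,\ i\in I).
\]
Negation is extended by $\neg\neg A=A$, $\neg\K_ig=\dK_i\neg g$, $\neg\dK_ig=\K_i\neg g$, $\neg\us{g}{h}=\es{g}{\neg h}$ and $\neg\es{g}{h}=\us{g}{\neg h}$.
\end{definition}
This is the language of \cite{LW23} in negation normal form, so that $\neg$ is an involution.\footnote{If $\neg$ is kept as a free term constructor, as in \cite{LW23}, add the axioms $\us{g}{\neg\neg g}$ and $\us{\neg\neg g}{g}$ to the system $\SD$ below. By induction, using Contraposition, Mon and Barbara, every term is then provably equivalent to its normal form. Barbara, Darii and Conversion allow the two to be interchanged. So Theorem~\ref{thm.direct} holds for that syntax too.}

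\begin{definition}[Semantics for $\LNES$]
A \emph{model} is a tuple $\M=(W,\{R_i\}_{i\in I},D,\rho)$, where $(W,\{R_i\}_{i\in I})$ is a Kripke frame, $D$ is a non-empty domain, and $\rho_w(A)\subseteq D$ for $w\in W$ and $A\in U$. We put
\[
\rho_w(\neg A)=D\setminus\rho_w(A),\qquad \rho_w(\K_ig)=\bigcap_{wR_iv}\rho_v(g),\qquad \rho_w(\dK_ig)=\bigcup_{wR_iv}\rho_v(g),
\]
and define satisfaction by
\[
\begin{array}{|lcl|}\hline
\M,w\models\us{g}{h}&\iff&\rho_w(g)\subseteq\rho_w(h)\\
\M,w\models\es{g}{h}&\iff&\rho_w(g)\cap\rho_w(h)\neq\emptyset\\\hline
\end{array}
\]
\end{definition}

For a word $\alpha=i_1\dots i_r$ over $I$, let $\K_\alpha=\K_{i_1}\dots\K_{i_r}$ and $\dK_\alpha=\dK_{i_1}\dots\dK_{i_r}$. We write $wR_\alpha v$ if $v$ is reached from $w$ by following $R_{i_1},\dots,R_{i_r}$ in this order. For the empty word $\epsilon$, the relation $R_\epsilon$ is the identity.

\begin{definition}[Path Conditions]
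A \emph{path condition} is a triple $(\alpha,i,\beta)$ with $\alpha,\beta\in I^*$ and $i\in I$. A frame satisfies it if $wR_\alpha u$ and $wR_\beta v$ together imply $uR_iv$. Given a set $\Lambda$ of path conditions, a \emph{$\Lambda$-frame} is a frame that satisfies them all and in which every $R_i$ is serial. A \emph{$\Lambda$-model} is a model on a $\Lambda$-frame.
\end{definition}
The triples $(\epsilon,i,\epsilon)$, $(\epsilon,i,ii)$, $(i,i,i)$ and $(i,i,\epsilon)$ say that $R_i$ is reflexive, transitive, Euclidean and symmetric, respectively. The triple $(\epsilon,i,j)$ says that $R_j\subseteq R_i$. Unless stated otherwise, $\Lambda$ is arbitrary. We write $\Gamma\models_\Lambda\phi$ if $\phi$ is true at every world of a $\Lambda$-model at which $\Gamma$ is true.

\section{Multi-agent Syllogistic with \emph{De Dicto} Knowledge}\label{sec.des}
\begin{definition}[Language $\LDES$]
The terms of $\LDES$ are those of $\LNES$, and its formulas are given by
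\[
\phi::=\us{g}{g}\mid\es{g}{g}\mid\K_i\phi\mid\dK_i\phi .
\]
We put $\neg\K_i\phi=\dK_i\neg\phi$ and $\neg\dK_i\phi=\K_i\neg\phi$. The new semantic clauses are
\[
\begin{array}{|lcl|}\hline
\M,w\models\K_i\phi&\iff&\M,v\models\phi\text{ for all $v$ with }wR_iv\\
\M,w\models\dK_i\phi&\iff&\M,v\models\phi\text{ for some $v$ with }wR_iv\\\hline
\end{array}
\]
A formula is \emph{universal} if the categorical sentence in it has the form $\us{g}{h}$.
\end{definition}
Exactly one of $\phi$ and $\neg\phi$ is universal. As an example, $\K_i\dK_j\us{A}{\K_iB}$ says that $i$ knows that, for all $j$ knows, every $A$ is known by $i$ to be $B$.

The extension is proper even over S5. Take a model with one object and two mutually accessible worlds, where the object is both $A$ and $B$ at the first world and neither at the second. Now add to the cluster a third world, where the object is $A$ but not $B$. At the first world this changes the extension of no term, but it makes $\K_i\us{A}{B}$ false.

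Both of our systems contain the following \emph{categorical rules}. Apart from Path, they are familiar rules for the syllogistic with complements (cf.\ \cite{Moss11,LW23}).
\begin{center}
{\def\arraystretch{2.4}
\begin{tabular}{|ll|}\hline
$\us{g}{g}$\ {\small Identity} & $\us{\dK_\alpha\K_ig}{\K_\beta g}$\ {\small Path, for $(\alpha,i,\beta)\in\Lambda$}\\
\rl{\us{g}{h}\quad\us{h}{l}}{\us{g}{l}}{Barbara} & \rl{\es{g}{h}\quad\us{h}{l}}{\es{g}{l}}{Darii}\\
\rl{\us{g}{h}}{\us{\neg h}{\neg g}}{Contraposition} & \rl{\es{g}{h}}{\es{h}{g}}{Conversion}\\
\rl{\us{g}{\neg g}}{\us{g}{h}}{Zero} & \rl{\es{g}{h}}{\es{g}{g}}{Existence}\\
\rl{\us{\neg g}{g}}{\es{g}{g}}{Non-emptiness} & \rl{\es{g}{\neg g}}{\phi}{Explosion, for $\phi\in\LNES$}\\[1ex]\hline
\end{tabular}}
\end{center}

\begin{definition}[The Direct System $\SD$ for $\LNES$]
The \emph{theorems} of $\SD$ form the least set that is closed under the categorical rules and under
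\begin{quote}
\textup{Mon:} if $\us{g}{h}$ is a theorem, then so are $\us{\K_ig}{\K_ih}$ and $\us{\K_ig}{\dK_ih}$.
\end{quote}
We write $\Gamma\vdash_{\SD}\phi$ if $\phi$ can be obtained from $\Gamma$ and the theorems by the categorical rules.
\end{definition}
No rule of $\SD$ discharges an assumption. For $\LDES$ we use the following further rules. The \emph{bridges} B1--B4 are the only ones that connect the two readings.
\begin{center}
{\def\arraystretch{2.7}
\begin{tabular}{|ll|}\hline
\rl{\K_i\phi}{\dK_i\phi}{D} & \rl{\dK_\alpha\K_i\phi}{\K_\beta\phi}{Path$'$, for $(\alpha,i,\beta)\in\Lambda$}\\
\rl{\es{\K_ig}{\K_ih}}{\K_i\es{g}{h}}{B1} & \rl{\dK_i\es{g}{h}}{\es{\dK_ig}{\dK_ih}}{B2}\\
\rl{\es{\K_ig}{\dK_ih}}{\dK_i\es{g}{h}}{B3} & \rl{\es{\dK_ih}{\dK_ih}}{\dK_i\es{h}{h}}{B4}\\[1.5ex]\hline
\end{tabular}}
\end{center}
The rules in the two tables are the \emph{basic rules}.

\begin{definition}[The System $\SF$ for $\LDES$]
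The relation $\vdash_{\SF}$ is the least relation between finite sets of formulas and formulas that contains $\phi\vdash\phi$ and the basic rules, and is closed under weakening, cut and
\[
\frac{\Gamma,\phi\vdash\psi\qquad\Gamma,\phi\vdash\neg\psi}{\Gamma\vdash\neg\phi}\ \textup{RAA}
\qquad\qquad
\frac{\Gamma\vdash\phi}{\{\K_i\psi\mid\psi\in\Gamma\}\vdash\K_i\phi}\ \textup{Nec}.
\]
An infinite set derives whatever its finite subsets derive.
\end{definition}

\begin{proposition}[Soundness]
If $\Gamma\vdash_{\SD}\phi$ or $\Gamma\vdash_{\SF}\phi$, then $\Gamma\models_\Lambda\phi$.
\end{proposition}
\begin{proof}
Fix a $\Lambda$-model. Every basic rule preserves truth at every world. For D this is seriality, and for Path and Path$'$ it is the path condition. In each bridge, an object witnessing the premise also witnesses the conclusion. The other basic rules are immediate. Finally, if the premises of Mon, RAA, Nec, weakening or cut hold at all worlds, then so does the conclusion. The second half of Mon uses seriality.
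\end{proof}

\section{Completeness}\label{sec.comp}
In $\LNES$, universal premises constrain objects only through their terms at the current world. The proof in \cite{LW23} exploits this: a successor world only has to satisfy a set of existential sentences, and these can be handled one at a time. In $\LDES$, universal sentences can be imposed on successors as well. Suppose that an object is $\dK_ih$ and also $\K_ig_1,\K_ig_2,\dots$. We need one successor at which it can be $h,g_1,g_2,\dots$ all at once, whereas B3 only supplies a separate successor for each pair $g_n,h$.

We therefore proceed in two steps. First we build a structure without objects that respects the rules. Then we pass to \emph{sets} of its worlds, so that the separate successors merge into one.

\subsection{Types}
Our types are the points of \cite{Moss11} and the types of \cite{LW23}. Lemma~\ref{lem.wit} is essentially in those papers, and we prove it in the form that we need.

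\begin{definition}[Type]
A \emph{coherent order} is a reflexive and transitive relation $\le$ on terms such that
\begin{itemize}
\item[(O1)] $g\le h$ implies $\neg h\le\neg g$;
\item[(O2)] $g\le\neg g$ implies $g\le h$ for all $h$;
\item[(O3)] there is no $g$ with both $g\le\neg g$ and $\neg g\le g$.
\end{itemize}
A set $\Y$ of terms is \emph{possible} for $\le$ if $g\not\le\neg h$ for all $g,h\in\Y$. A \emph{type} of $\le$ is a possible set that contains $g$ or $\neg g$ for every term $g$.
\end{definition}
By (O1) and (O2), $\neg g\le g$ implies $h\le g$ for all $h$. A type contains exactly one of $g$ and $\neg g$, since $g\le\neg\neg g$. It is also upward closed: if it contains $g$ and $g\le h$, then it cannot contain $\neg h$.

\begin{lemma}[Witness Lemma]\label{lem.wit}
For a coherent order, every possible set extends to a type. In particular there is a type, and some type contains both $g$ and $h$ iff $g\not\le\neg h$.
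\end{lemma}
\begin{proof}
By Zorn's lemma, extend the given set to a maximal possible set $\Y$. Suppose that it contains neither $g$ nor $\neg g$. If $\Y$ is empty, then $g\le\neg g$ and $\neg g\le g$, against (O3). Otherwise, since $\Y\cup\{g\}$ is not possible, (O1) and (O2) give $h\in\Y$ with $g\le\neg h$. Likewise there is $h'\in\Y$ with $\neg g\le\neg h'$. Then $h'\le g\le\neg h$, a contradiction. For the last sentence, note that $\emptyset$ is possible, and that by (O1) and (O2) the set $\{g,h\}$ is possible iff $g\not\le\neg h$.
\end{proof}

Let $t$ and $s$ be types, possibly of different orders. We write $t\to_is$ if $\{g\mid\K_ig\in t\}\subseteq s$. Since each type contains exactly one of $g$ and $\neg g$,
\begin{equation}\label{eq.dual}
t\to_is\iff\{\dK_ig\mid g\in s\}\subseteq t.
\end{equation}

\begin{lemma}[Path Conditions for Types]\label{lem.path}
Consider any set of types of orders in which $\dK_\alpha\K_ig\le\K_\beta g$ for all $g$ and all $(\alpha,i,\beta)\in\Lambda$. The relations $\to_i$ on this set satisfy the conditions in $\Lambda$.
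\end{lemma}
\begin{proof}
Let $t\to_\alpha s$, $t\to_\beta s'$ and $\K_ig\in s$. By \eqref{eq.dual}, $\dK_\alpha\K_ig\in t$. Hence $\K_\beta g\in t$, and so $g\in s'$. Thus $s\to_is'$.
\end{proof}

\subsection{Pseudo-models}
\begin{definition}[Pseudo-model]
A \emph{labelled frame} is a frame together with a truth value for each categorical sentence at each world, such that $\phi$ and $\neg\phi$ receive opposite values. Truth extends to $\LDES$ by the usual clauses for $\K_i$ and $\dK_i$. A \emph{pseudo-model} is a labelled $\Lambda$-frame in which every basic rule preserves truth at every world.
\end{definition}

\begin{lemma}[Canonical Pseudo-model]\label{lem.can}
If $\Gamma\nvdash_{\SF}\phi$, then $\Gamma\cup\{\neg\phi\}$ is true at some world of a pseudo-model.
\end{lemma}
\begin{proof}
Call a set \emph{consistent} if it derives no pair $\psi,\neg\psi$. By RAA, $\Gamma\cup\{\neg\phi\}$ is consistent, and any consistent set remains so after adding one of $\chi,\neg\chi$. Hence every consistent set extends to a maximal one. A maximal consistent set contains exactly one of $\chi,\neg\chi$ and is closed under $\vdash_{\SF}$. Take these sets as worlds and label them by membership. Let $\Delta R_i\Delta'$ iff $\{\psi\mid\K_i\psi\in\Delta\}\subseteq\Delta'$, or equivalently $\{\dK_i\psi\mid\psi\in\Delta'\}\subseteq\Delta$.

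If $\dK_i\chi\in\Delta$, then $\{\psi\mid\K_i\psi\in\Delta\}\cup\{\chi\}$ is consistent, since otherwise RAA and Nec give $\K_i\neg\chi\in\Delta$. So $\chi$ belongs to some $R_i$-successor of $\Delta$. By induction, a formula is true at $\Delta$ iff it belongs to $\Delta$. In particular the basic rules preserve truth.

Each $\Delta$ contains $\K_i\chi$ or $\dK_i\neg\chi$, so by D it contains a formula beginning with $\dK_i$. Hence $R_i$ is serial. The path conditions follow from Path$'$ by the argument of Lemma~\ref{lem.path}.
\end{proof}

\subsection{Strong Completeness}\label{sec.strong}
Fix a pseudo-model on a frame $(W,\{R_i\}_{i\in I})$. A \emph{team} is a non-empty subset of $W$. For teams $X$ and $Y$, write $X\Rightarrow_iY$ if every member of $X$ has an $R_i$-successor in $Y$ and every member of $Y$ has an $R_i$-predecessor in $X$. This is the Egli--Milner lifting of $R_i$, as used in modal team semantics \cite{Vaa08}. Let $R_i[X]$ be the set of all $R_i$-successors of members of $X$. By seriality, $X\Rightarrow_iR_i[X]$.

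Let $g\le_Xh$ mean that $\us{g}{h}$ is true at every member of $X$. This is a coherent order, by Identity, Barbara, Contraposition, Zero and, for (O3), Non-emptiness. We speak of \emph{$X$-possible} sets and \emph{$X$-types}. Note that
\[
g\not\le_X\neg h\iff\es{g}{h}\text{ is true at some member of }X .
\]
Thus different pairs of terms in an $X$-type may be supported by different members of $X$.

\begin{lemma}[Existence Lemma for Types]\label{lem.ex}
Suppose that $X\Rightarrow_iY$.
\begin{enumerate}
\item For every $X$-type $t$ there is a $Y$-type $s$ with $t\to_is$.
\item For every $Y$-type $s$ there is an $X$-type $t$ with $t\to_is$.
\item If $Y=R_i[X]$ and $t$ is an $X$-type with $\dK_ih\in t$, then there is a $Y$-type $s$ with $t\to_is$ and $h\in s$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each case we show that a suitable set is possible, and then apply Lemma~\ref{lem.wit}.

(1) Let $\K_ig,\K_ig'\in t$. Then $\es{\K_ig}{\K_ig'}$ is true at some $x\in X$. By B1, $\es{g}{g'}$ is true at all $R_i$-successors of $x$, and one of them lies in $Y$. So $\{g\mid\K_ig\in t\}$ is $Y$-possible.

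(2) Let $g,g'\in s$. Then $\es{g}{g'}$ is true at some $y\in Y$, which has a predecessor $x\in X$. By B2, $\es{\dK_ig}{\dK_ig'}$ is true at $x$. So $\{\dK_ig\mid g\in s\}$ is $X$-possible, which suffices by \eqref{eq.dual}.

(3) Consider $\{g\mid\K_ig\in t\}\cup\{h\}$. Pairs from the first part were treated in (1). If $\K_ig\in t$, then $\es{\K_ig}{\dK_ih}$ is true at some $x\in X$. By B3, $\es{g}{h}$ is true at some successor of $x$, and this successor lies in $Y=R_i[X]$. So $g\not\le_Y\neg h$, and $h\not\le_Y\neg g$ by (O1). In the same way B4 gives $h\not\le_Y\neg h$.
\end{proof}

As in \cite{LW23}, a world of the final model assigns a type to each object. As in quasimodel constructions \cite{GKWZ}, we keep many copies of each type. There are at most $\mathfrak c=2^{\aleph_0}$ types.

\begin{definition}[The Model $\M^*$]
Let $D$ be a set of size $\mathfrak c$. The model $\M^*=(W^*,\{R_i^*\}_{i\in I},D,\rho^*)$ is defined as follows.
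\begin{itemize}
\item $W^*$ consists of the pairs $(X,f)$ where $X$ is a team and $f$ maps $D$ to the set of $X$-types, so that every $X$-type has $\mathfrak c$ preimages.
\item $(X,f)R^*_i(Y,f')$ iff $X\Rightarrow_iY$ and $f(d)\to_if'(d)$ for all $d\in D$.
\item $\rho^*_{(X,f)}(A)=\{d\mid A\in f(d)\}$.
\end{itemize}
\end{definition}
Every team has a type, and hence occurs in some world of $\M^*$.

\begin{lemma}[Existence Lemma for Worlds]\label{lem.lift}
If $(X,f)\in W^*$ and $X\Rightarrow_iY$, then $(X,f)R_i^*(Y,f')$ for some $(Y,f')\in W^*$. Given $d\in D$ and a $Y$-type $s$ with $f(d)\to_is$, we can also arrange that $f'(d)=s$.
\end{lemma}
\begin{proof}
For each $X$-type $t$, split $f^{-1}(t)$ into pieces of size $\mathfrak c$, one for each $Y$-type $s'$ with $t\to_is'$. There is at least one such $s'$ by Lemma~\ref{lem.ex}(1), and there are at most $\mathfrak c$. If $d$ and $s$ are given, put $d$ in the piece for $s$. Let $f'$ take the value $s'$ on every piece for $s'$. By Lemma~\ref{lem.ex}(2), every $Y$-type has $\mathfrak c$ preimages.
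\end{proof}

\begin{lemma}[Frame Conditions]\label{lem.frame}
$\M^*$ is a $\Lambda$-model.
\end{lemma}
\begin{proof}
Seriality follows from Lemma~\ref{lem.lift} with $Y=R_i[X]$. Since $R_i^*$ is defined coordinatewise, it suffices to check each $(\alpha,i,\beta)\in\Lambda$ for types and for teams. For types use Path and Lemma~\ref{lem.path}. For teams, let $X\Rightarrow_\alpha Y$ and $X\Rightarrow_\beta Z$. Given $y\in Y$, there is $x\in X$ with $xR_\alpha y$, and then $z\in Z$ with $xR_\beta z$. Hence $yR_iz$. Given $z\in Z$, there is $x\in X$ with $xR_\beta z$, and then $y\in Y$ with $xR_\alpha y$. Again $yR_iz$. So $Y\Rightarrow_iZ$.
\end{proof}

\begin{lemma}[Truth Lemma]\label{lem.truth}
Let $(X,f)\in W^*$.
\begin{enumerate}
\item For every term $g$, $\rho^*_{(X,f)}(g)=\{d\mid g\in f(d)\}$.
\item For every universal formula $\phi$, $\M^*,(X,f)\models\phi$ iff $\phi$ is true at every member of $X$.
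\end{enumerate}
\end{lemma}
\begin{proof}
(1) We use induction on the number of modalities. Negating $g$ complements both sides, and the case of a predicate holds by definition. So only $g=\dK_ih$ needs an argument. If $d\in\rho^*_{(X,f)}(\dK_ih)$, then by induction $h\in f'(d)$ for some successor $(Y,f')$, and $\dK_ih\in f(d)$ by \eqref{eq.dual}. Conversely, if $\dK_ih\in f(d)$, then Lemmas~\ref{lem.ex}(3) and~\ref{lem.lift} give a successor $(R_i[X],f')$ with $h\in f'(d)$, and the induction hypothesis applies.

(2) We use induction on $\phi$. By (1) and the surjectivity of $f$, $\us{g}{h}$ is true at $(X,f)$ iff no $X$-type contains both $g$ and $\neg h$. By Lemma~\ref{lem.wit} this means $g\le_Xh$.

Next, by Lemma~\ref{lem.lift}, the teams that occur in $R_i^*$-successors of $(X,f)$ are exactly the $Y$ with $X\Rightarrow_iY$. So by induction, $\K_i\psi$ is true at $(X,f)$ iff $\psi$ is true throughout every such $Y$. The largest such $Y$ is $R_i[X]$, so this holds iff $\K_i\psi$ is true throughout $X$.

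Likewise, $\dK_i\psi$ is true at $(X,f)$ iff $\psi$ is true throughout some $Y$ with $X\Rightarrow_iY$. If there is such a $Y$, then $\dK_i\psi$ is true throughout $X$. Conversely, if $\dK_i\psi$ is true throughout $X$, take $Y=\{y\in R_i[X]\mid\psi\text{ is true at }y\}$.
\end{proof}

\begin{theorem}[Strong Completeness for $\SF$]\label{thm.main}
For every set $\Lambda$ of path conditions and all $\Gamma\cup\{\phi\}\subseteq\LDES$, we have $\Gamma\models_\Lambda\phi$ iff $\Gamma\vdash_{\SF}\phi$.
\end{theorem}
\begin{proof}
One direction is soundness. Suppose $\Gamma\nvdash_{\SF}\phi$. By Lemma~\ref{lem.can}, $\Gamma\cup\{\neg\phi\}$ is true at a world $w$ of a pseudo-model. Form the $\Lambda$-model $\M^*$ and choose a world $(\{w\},f)$. By Lemma~\ref{lem.truth}(2) it agrees with $w$ on universal formulas. Every other formula is the negation of a universal one, so the two worlds agree on all formulas. Hence $\Gamma\not\models_\Lambda\phi$.
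\end{proof}

\subsection{Completeness without RAA}\label{sec.direct}
We now return to $\LNES$. We combine the first canonical model of \cite{LW23} with an argument of the kind used in \cite{Moss11} for the non-modal direct system, where a key lemma is credited to Pratt-Hartmann.

Let $g\le_0h$ mean that $\us{g}{h}$ is a theorem of $\SD$. A single reflexive world is a $\Lambda$-frame, and on it every term is equivalent to its innermost $A$ or $\neg A$. So by soundness $g\not\le_0\neg g$ for all $g$. Hence $\le_0$ is coherent. Let $\mathbb W$ be the set of its types.

\begin{lemma}[Realizing a Set of Types]\label{lem.real}
For every non-empty $D\subseteq\mathbb W$ there are a $\Lambda$-model with domain $D$ and a world $w$ such that $\rho_w(g)=\{t\in D\mid g\in t\}$ for all terms $g$.
\end{lemma}
\begin{proof}
Let $t\in\mathbb W$ and $\Y=\{g\mid\K_ig\in t\}$. If $g,g'\in\Y$ and $g\le_0\neg g'$, then Mon gives $\K_ig\le_0\dK_i\neg g'=\neg\K_ig'$, although $t$ is possible. So $\Y$ is possible. Suppose further that $\dK_ih\in t$. If $g\in\Y$ and $g\le_0\neg h$, then Mon gives $\K_ig\le_0\K_i\neg h=\neg\dK_ih$, which is again excluded. Since also $h\not\le_0\neg h$, the set $\Y\cup\{h\}$ is possible. By Lemma~\ref{lem.wit}, $t$ has a $\to_i$-successor in $\mathbb W$, and it has one containing $h$ whenever $\dK_ih\in t$.

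Take as worlds all maps $f:D\to\mathbb W$. Let $fR_if'$ iff $f(d)\to_if'(d)$ for all $d$, and let $\rho_f(A)=\{d\mid A\in f(d)\}$. Successors can be chosen independently for each $d$. So the frame is serial, and it satisfies $\Lambda$ by Lemma~\ref{lem.path}. For the same reason, and by \eqref{eq.dual}, $\dK_ih\in f(d)$ iff $h\in f'(d)$ for some $R_i$-successor $f'$ of $f$. By induction, $\rho_f(g)=\{d\mid g\in f(d)\}$ for all $g$. Let $w$ be the inclusion map.
\end{proof}

\begin{theorem}[Strong Completeness for $\SD$]\label{thm.direct}
For every set $\Lambda$ of path conditions and all $\Gamma\cup\{\phi\}\subseteq\LNES$, we have $\Gamma\models_\Lambda\phi$ iff $\Gamma\vdash_{\SD}\phi$.
\end{theorem}
\begin{proof}
Suppose $\Gamma\nvdash_{\SD}\phi$. By Explosion, $\Gamma$ derives no sentence $\es{l}{\neg l}$. Let $g\le h$ mean $\Gamma\vdash_{\SD}\us{g}{h}$. This order is coherent: if $\neg l\le l\le\neg l$, then Non-emptiness and Darii would give $\es{l}{\neg l}$. It contains $\le_0$, so its types lie in $\mathbb W$. Moreover, if $\es{a}{b}\in\Gamma$, then $\{a,b\}$ is possible for $\le$, since $a\le\neg b$ would give $\es{b}{\neg b}$ by Conversion and Darii.

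We apply Lemma~\ref{lem.real} to a set $D$ of types of $\le$. Any such set makes the universal sentences in $\Gamma$ true, because types are upward closed.

Case 1: $\phi=\us{g}{h}$. Let $D$ consist of all types of $\le$. By Lemma~\ref{lem.wit}, it contains a witness for each existential sentence in $\Gamma$. As $g\not\le h$, it also has a member containing $g$ and $\neg h$.

Case 2: $\phi=\es{g}{h}$. Let $D$ consist of the types of $\le$ that contain $\neg g$ or $\neg h$. This makes $\phi$ false. It remains to show that $D$ is non-empty and witnesses each existential sentence in $\Gamma$.

If $D$ were empty, then neither $\{\neg g\}$ nor $\{\neg h\}$ would be possible. So $\neg g\le g$ and $\neg h\le h$, and the latter gives $g\le h$. Non-emptiness and Darii would then derive $\phi$.

Now let $\es{a}{b}\in\Gamma$, and suppose that no member of $D$ contains $a$ and $b$. Then $\{a,b,\neg g\}$ is not possible, although $\{a,b\}$ is. So $a\le g$, $b\le g$ or $\neg g\le g$, and in each case $c\le g$ for some $c\in\{a,b\}$. Likewise $c'\le h$ for some $c'\in\{a,b\}$. Conversion and Existence derive $\es{c}{c'}$ from $\es{a}{b}$. Darii and Conversion then derive $\phi$, a contradiction.
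\end{proof}
For T, S4 and S5, the rules of $\SD$ are derivable in the corresponding systems of \cite{LW23}. So Theorem~\ref{thm.direct} implies the completeness of those systems.

\section{Complexity}\label{sec.cx}
In this section $I=\{1,\dots,m\}$ is fixed and finite, and the frame class is T, S4 or S5. The \emph{consequence problem} asks whether a finite set $\Gamma$ entails $\phi$. For the whole one-variable fragment it is coNEXPTIME-hard \cite{Marx99}.

For the upper bounds we run the constructions of Section~\ref{sec.comp} on finitely many terms. Over S4, identify $\K_i\K_ig$ with $\K_ig$ and $\dK_i\dK_ig$ with $\dK_ig$. Over S5, identify any two adjacent operators of the same agent in a term with the inner one. Over T make no identification. These reductions preserve extensions and commute with $\neg$. Until the end of the proof of Theorem~\ref{thm.upper}, all terms are reduced, and $\K_ig$ and $\dK_ig$ denote reduced forms.

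Let $\Theta$ consist of the subterms occurring in $\Gamma\cup\{\phi\}$ and their negations. Then $\K_ig\in\Theta$ implies $g\in\Theta$. A \emph{$\Theta$-instance} of a rule is an instance whose terms all lie in $\Theta$. Of the Path axioms we keep only $\us{\K_ig}{g}$. Orders are now relations on $\Theta$, and types are subsets of $\Theta$. Lemma~\ref{lem.wit} is unchanged, and \eqref{eq.dual} holds with $\{\dK_ig\mid g\in s\}\cap\Theta$ in place of $\{\dK_ig\mid g\in s\}$. The next lemma replaces Lemma~\ref{lem.path}.

\begin{lemma}[Frame Conditions for Finite Types]\label{lem.fin}
Consider types of orders on $\Theta$ in which $\K_ig\le g$ whenever $\K_ig\in\Theta$. On these types $\to_i$ is reflexive. It is transitive for S4 and S5, and symmetric for S5.
\end{lemma}
\begin{proof}
Reflexivity follows from upward closure. For S4 and S5, let $t\to_is\to_is'$ and $\K_ig\in t$. Since $\K_i\K_ig=\K_ig$, we get $\K_ig\in s$ and then $g\in s'$. For S5, let $t\to_is$ and $\K_ig\in s$. Since $\dK_i\K_ig=\K_ig\in\Theta$, we get $\K_ig\in t$ by \eqref{eq.dual}, and so $g\in t$.
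\end{proof}

\begin{theorem}[Upper Bounds]\label{thm.upper}
Over each of T, S4 and S5, with a fixed finite set of agents, the consequence problem is in polynomial time for $\LNES$ and in PSPACE for $\LDES$.
\end{theorem}
\begin{proof}
For $\LNES$, carry out Section~\ref{sec.direct} on $\Theta$, allowing only $\Theta$-instances in derivations and using Lemma~\ref{lem.fin} for the frame conditions. The only steps that add a modality to a term are the two uses of Mon in Lemma~\ref{lem.real}. Their conclusions have the form $\us{l}{\neg l'}$ with $l,l'\in t$, so they are $\Theta$-instances. Thus $\Gamma$ entails $\phi$ iff $\phi$ is derivable by $\Theta$-instances. There are $2|\Theta|^2$ categorical sentences over $\Theta$. So we can compute first the theorems, and then the consequences of $\Gamma$, by saturation in polynomial time.

For $\LDES$, treat each $\us{g}{h}$ with $g,h\in\Theta$ as a propositional letter, and $\es{g}{\neg h}$ as its negation. Let $\theta$ be the conjunction of the $\Theta$-instances of the categorical rules and the bridges, written as implications. The \emph{depth} of a term is its number of modalities. The depth of a formula is the length of its modal prefix plus the larger depth of its two terms. Let $N$ be the largest depth in $\Gamma\cup\{\phi\}$. We claim that $\Gamma\cup\{\neg\phi\}$ is satisfiable iff the propositional modal formula
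\[
\textstyle\bigwedge\Gamma\land\neg\phi\land(\K_1\dots\K_m)^N\theta
\]
is satisfiable over the same class of frames. This formula has polynomial size, and satisfiability in propositional $m$-agent T, S4 and S5 is in PSPACE \cite{Lad77,HM92}. So the claim gives the bound.

From left to right, use soundness. For the converse, let the formula be true at $w$, and let $W_n$ be the set of worlds reachable from $w$ in at most $n$ steps. By reflexivity, $\theta$ is true throughout $W_N$. Build $\M^*$ from the teams $X\subseteq W_N$ and their types on $\Theta$. The relation $\Rightarrow_i$ inherits reflexivity, transitivity and symmetry from $R_i$. With Lemma~\ref{lem.fin}, this shows that $\M^*$ lies in the required class.

If $X\subseteq W_n$ with $n<N$ and $X\Rightarrow_iY$, then $Y\subseteq W_{n+1}\subseteq W_N$. The proofs of Lemmas~\ref{lem.ex} and~\ref{lem.lift} apply to such $X$ and $Y$, since they use only $\Theta$-instances of the categorical rules and the bridges at members of $X\cup Y$. In the inductions of Lemma~\ref{lem.truth}, each step from $X$ to a team $Y$ lowers the depth by one. They therefore prove that lemma for $X\subseteq W_n$ and for terms and formulas over $\Theta$ of depth at most $N-n$. Taking $X=\{w\}$ proves the claim.
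\end{proof}

For the lower bound we encode quantified Boolean formulas, as in \cite{Lad77,HM92}. Since we have no binary connectives, truth values are recorded by the agents along a path.

\begin{theorem}[PSPACE-completeness]\label{thm.hard}
Over each of T, S4 and S5, with a fixed finite set of at least three agents, the consequence problem for $\LDES$ is PSPACE-complete. Hardness holds already for universal formulas.
\end{theorem}
\begin{proof}
Let $\Phi=Q_1x_1\dots Q_nx_n(C_1\land\dots\land C_r)$, where $n,r\ge1$ and the $C_j$ are clauses. Deciding the truth of such sentences is PSPACE-complete. Call $u\in\{0,1\}^k$ \emph{winning} if fixing $x_1,\dots,x_k$ to $u$ and deleting their quantifiers leaves a true sentence.

Rename three of the agents $0,1,2$. Put $\Box_b=\K_b\K_2$ for $b\in\{0,1\}$, and $\Box_*=\K_0\K_1\K_2$. We use predicates $S_k,T_k$ of \emph{level} $k$ for $0\le k\le n$, and $P_0,\dots,P_r$ of level $n$, where $P_0=S_n$ and $P_r=T_n$. For each $k<n$, the set $\Gamma$ contains the following sentences, each prefixed by $\Box_*^k$:
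\[
\begin{array}{ll}
\us{S_k}{\Box_bS_{k+1}},\ \ \us{\Box_bT_{k+1}}{T_k}\quad(b=0,1)&\text{if }Q_{k+1}=\exists,\\[2pt]
\us{S_k}{\Box_0S_{k+1}},\ \ \us{\Box_0T_{k+1}}{\Box_1S_{k+1}},\ \ \us{\Box_1T_{k+1}}{T_k}&\text{if }Q_{k+1}=\forall.
\end{array}
\]
Whenever setting $x_k=b$ satisfies $C_j$, it also contains
\[
\Box_*^{k-1}\,\Box_b\,\Box_*^{n-k}\,\us{P_{j-1}}{P_j}.
\]
We show that $\Gamma$ entails $\us{S_0}{T_0}$ over T if $\Phi$ is true, and that there is an S5 countermodel if $\Phi$ is false.

Let $\Gamma$ be true at a world of a reflexive model, and write $\Box_u=\Box_{u_1}\dots\Box_{u_k}$. We prove by downward induction on $k$ that $\Box_u\us{S_k}{T_k}$ is true there for every winning $u\in\{0,1\}^k$. By reflexivity, any $\Box_*$ in a premise may be replaced by $\Box_0$ or $\Box_1$. For $k=n$ we thus have $\Box_u\us{P_{j-1}}{P_j}$ for all $j$, and these inclusions compose. Let $k<n$. If $ub$ is winning, the induction hypothesis yields $\Box_u\us{\Box_bS_{k+1}}{\Box_bT_{k+1}}$. This holds for some $b$ if $Q_{k+1}=\exists$, and for both if $Q_{k+1}=\forall$. Composing with the premises for $k$ completes the step. If $\Phi$ is true, the case $u=\epsilon$ gives $\us{S_0}{T_0}$.

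Now let $\Phi$ be false. We give each $u$ of length at most $n$ a pair $(s_u,t_u)\in\{(0,0),(1,1),(1,0)\}$, using $(1,0)$ only for words that are not winning. The empty word gets $(1,0)$. The words $u0$ and $u1$ inherit the pair of $u$, except when that pair is $(1,0)$ and the next quantifier is $\forall$. In that case they get $(1,0)$ and $(0,0)$ respectively if $u0$ is not winning, and $(1,1)$ and $(1,0)$ otherwise. According to the next quantifier, we then have
\begin{equation}\label{eq.qbf}
\exists:\ \ s_u\le s_{ub},\ \ t_{ub}\le t_u\ \ (b=0,1);\qquad\quad
\forall:\ \ s_u\le s_{u0},\ \ t_{u0}\le s_{u1},\ \ t_{u1}\le t_u .
\end{equation}

For $u=u_1\dots u_k$ put $\bar u=u_12u_22\dots u_k2$. The worlds are the prefixes of the words $\bar u$ with $u\in\{0,1\}^n$. Let $R_i$ be the least equivalence relation containing all pairs of worlds of the form $(x,xi)$. An $R_i$-step stays put, appends $i$, or deletes a final $i$. Hence $\epsilon R_\alpha x$ implies that $x$ is a subsequence of $\alpha$.

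The domain has one object, so predicates have values $0$ or $1$. A predicate of level $k$ has value $1$ at all worlds whose length is not $2k$. At a world $\bar u$ of length $2k$, the values of $S_k$ and $T_k$ are $s_u$ and $t_u$. Let $u\in\{0,1\}^n$. If $s_u=t_u$, all $P_j$ have this value at $\bar u$. Otherwise choose a clause $C_{j_0}$ that $u$ falsifies, and give $P_j$ the value $1$ at $\bar u$ iff $j<j_0$.

Clearly $\us{S_0}{T_0}$ is false at $\epsilon$. We check that $\Gamma$ is true there. The prefix $\Box_*^k$ reaches only worlds of length at most $2k$. At length less than $2k$, the second term of each premise for $k$ has value $1$. At $\bar u$ of length $2k$, the terms $\Box_bS_{k+1}$ and $\Box_bT_{k+1}$ have values $s_{ub}$ and $t_{ub}$, so these premises hold by \eqref{eq.qbf}. Finally, $\us{P_{j-1}}{P_j}$ can fail only at a world $\bar u$ of length $2n$ such that $u$ falsifies $C_j$. If $\Box_*^{k-1}\Box_b\Box_*^{n-k}$ reaches $\bar u$, then $\bar u$ is a subsequence of $(012)^{k-1}b2(012)^{n-k}$. Both words contain the letter $2$ exactly $n$ times, so $u_k=b$. Hence the clause premises hold as well.
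\end{proof}

\section{Limits of Axiomatization}\label{sec.lim}
Three natural extensions of Theorem~\ref{thm.main} are impossible. The first concerns the term operator \emph{knowing whether}. We add terms $\Kw_ig$ and their complements, with
\[
\rho_w(\Kw_ig)=\rho_w(\K_ig)\cup\rho_w(\K_i\neg g).
\]
This operator also occurs in AML \cite[Definitions 2.1 and 2.4]{Protin}. In our notation, the extensional models of AML have one agent with the universal relation. Its terms are built with $\neg$, $\K$ and $\Kw$. Its atomic formulas mean $\K\us{g}{h}$ and $\K\es{g}{h}$, and its formulas are closed under conjunction and implication.

\begin{definition}[Bounded System]
A \emph{rule schema} leads from finitely many (possibly zero) finite sequents $\Gamma\vdash\phi$ to another. It is written with \emph{term variables} in place of predicates, and it may contain \emph{formula variables}. Its instances arise by substituting terms and formulas for these. The schema is \emph{sound} for a class of models if, for every instance and every model in the class, the conclusion holds at all worlds whenever the premises do. A \emph{bounded system} is a set of sound schemata with a common finite bound on the number of term variables.
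\end{definition}
Every finite set of sound schemata is a bounded system. The definition also allows infinitely many schemata and any number of formula variables. So a bounded system may include cut, RAA, Nec, Mon and all of classical propositional reasoning. The systems $\SD$ and $\SF$ are bounded, with bound three.

Negative results for non-modal syllogistics, such as \cite{PH13}, use unsatisfiable sets that look satisfiable to every small rule. We follow that strategy, using the standard fact that any $n$ of $n+1$ pigeons fit into $n$ holes.

\begin{theorem}[No Bounded Axiomatization]\label{thm.lim}
In each of the following cases no bounded system is complete, even for finite sets of premises:
\begin{enumerate}
\item $\LNES$ or $\LDES$ extended with $\Kw_i$, over the $\Lambda$-models for any $\Lambda$, and AML over its extensional models;
\item $\LDES$ with $\lor$ and $\land$ added to the grammar of formulas, over the $\Lambda$-models for any $\Lambda$;
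\item $\LDES$ over the class of all models, if there are at least two agents.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a bounded system, and let $n\ge2$ bound its number of term variables. We first describe the construction common to all three cases.

We shall choose a frame of the relevant class with two worlds $w$ and $v$. Each predicate will have an \emph{index} $p\in\{0,\dots,n\}$ and, for each world, a condition on a number $\sigma(p)\in\{1,\dots,n\}$. Predicates not mentioned below have index $0$ and the condition that is never met. For each $n$-element set $P\subseteq\{0,\dots,n\}$, let $\M_P$ be the model on our frame whose objects are the bijections $\sigma:P\to\{1,\dots,n\}$. Predicates with index in $P$ are interpreted by their conditions, and the others are empty.

A term contains exactly one predicate, so it has an index $p$. If $p\in P$, then whether the term holds of $\sigma$ at a given world depends only on $\sigma(p)$, and not otherwise on $P$ or $\sigma$. For given indices $p$ and $q$, the set of pairs $(\sigma(p),\sigma(q))$ is the same for all $P$ containing them. So a categorical sentence has the same truth values in all $\M_P$ for which $P$ contains its indices. These values define a labelled frame $\F$, in which compound formulas are evaluated as usual.

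\emph{Every derivable sequent holds at both worlds of $\F$.} Indeed, take an instance of a schema whose premises hold at both worlds. Choose $P$ containing the indices of the at most $n$ terms substituted for term variables. For each formula variable, replace the formula $\chi$ substituted for it by $\es{Z}{Z}$ (in AML, by $\K\es{Z}{Z}$), where $Z$ is a fresh predicate. Modify $\M_P$ so that $Z$ holds of everything at the worlds where $\chi$ is true in $\F$, and of nothing elsewhere. (An AML formula has the same value at both worlds.) Each formula of the new instance has the same truth values in this model as the corresponding old formula has in $\F$. By soundness, the conclusion holds at both worlds of $\F$.

It now suffices to find a finite unsatisfiable set $\Gamma$ that is true at $w$ in $\F$. Such a set entails $\es{A}{\neg A}$ (in AML, $\K\es{A}{\neg A}$). That formula is false at $w$, so it is not derivable from $\Gamma$. Below, $p\ne q$ range over $\{0,\dots,n\}$, $j$ ranges over $\{1,\dots,n\}$, and operators without a subscript belong to a fixed agent $1$.

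(1) Let all relations be universal. This is a $\Lambda$-frame for every $\Lambda$. Let $A_{p,j}$ have index $p$, with condition $\sigma(p)\ge j$ at $w$ and $\sigma(p)>j$ at $v$. At both worlds, $\dK A_{p,j}$, $\K A_{p,j}$ and $\neg\Kw A_{p,j}$ then express $\sigma(p)\ge j$, $\sigma(p)>j$ and $\sigma(p)=j$, respectively. So the following sentences, which form $\Gamma$, are true at both worlds of $\F$:
\[
\begin{array}{ll}
\us{\neg\dK A_{p,1}}{\dK A_{p,1}},&\us{\K A_{p,j}}{\dK A_{p,j+1}}\quad(j<n),\\[2pt]
\us{\K A_{p,n}}{\neg\K A_{p,n}},&\us{\neg\Kw A_{p,j}}{\Kw A_{q,j}}.
\end{array}
\]
Suppose they are true at a world of a model, and take an object $d$. For each $p$ there is a least $j$ such that $d$ is not $\K A_{p,j}$. Then $d$ is $\dK A_{p,j}$, and hence $\neg\Kw A_{p,j}$. Two of the $n+1$ indices have the same $j$, which contradicts the last sentence. For AML, prefix each sentence with $\K$.

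(2) Use the same frame. For $1\le e\le n+1$, let $C_{p,e}$ have index $p$ and condition $\sigma(p)\ge e$ at both worlds. Let $B_{p,j}$ have index $p$, with condition $\sigma(p)\ge j$ at $w$ and $\sigma(p)\le j$ at $v$. Then $\K B_{p,j}$ expresses $\sigma(p)=j$ at $w$. The set $\Gamma$ consists of
\begin{equation}\label{eq.common}
\begin{array}{c}
\us{\neg C_{p,1}}{C_{p,1}},\qquad\us{C_{p,n+1}}{\neg C_{p,n+1}},\qquad\us{\K B_{p,j}}{\neg\K B_{q,j}},\\[2pt]
\us{C_{p,j}}{\K C_{p,j}},\qquad\us{\neg C_{p,j+1}}{\K\neg C_{p,j+1}},
\end{array}
\end{equation}
together with
\begin{equation}\label{eq.or}
\K\bigl(\us{C_{p,j}}{B_{p,j}}\lor\us{\neg C_{p,j+1}}{B_{p,j}}\bigr).
\end{equation}
All of these are true at $w$ in $\F$. In \eqref{eq.or}, the first disjunct holds at $w$ and the second at $v$. Suppose they are true at a world of a model, and take an object $d$. For each $p$ there is a $j$ such that $d$ is $C_{p,j}$ and $\neg C_{p,j+1}$. It remains so at every $R_1$-successor, so it is $\K B_{p,j}$ by \eqref{eq.or}. Again two indices have the same $j$, a contradiction.

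(3) Let $R_1=\{(w,w),(w,v)\}$ and $R_2=\{(v,v)\}$, and let any other relations be empty. Keep the predicates of (2) and the sentences \eqref{eq.common}, which remain true at $w$. Replace \eqref{eq.or} by the following sentences, each prefixed by $\K_1$:
\[
\begin{array}{ll}
\us{\K_1\neg C_{0,1}}{\dK_2C_{0,1}},&\\[2pt]
\us{C_{p,j}}{\K_1C_{p,j}},&\us{\dK_1C_{p,j}}{B_{p,j}},\\[2pt]
\us{\neg C_{p,j+1}}{\K_2\neg C_{p,j+1}},&\us{\dK_2\neg C_{p,j+1}}{B_{p,j}}.
\end{array}
\]
The displayed sentences are true at both worlds of $\F$. To see this, note that $C_{0,1}$ holds of everything, that the $C_{p,e}$ do not depend on the world, that $w$ has only $R_1$-successors, and that $v$ has only an $R_2$-successor.

Conversely, suppose the displayed sentences are true at a world $x$ of any model. By the first line, $x$ has an $R_1$-successor or an $R_2$-successor. In the former case the second line gives $\us{C_{p,j}}{B_{p,j}}$ at $x$. In the latter case the third line gives $\us{\neg C_{p,j+1}}{B_{p,j}}$ at $x$. So the prefixed sentences imply \eqref{eq.or}. The argument in (2) used no frame condition, so $\Gamma$ is unsatisfiable.
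\end{proof}

\section{Conclusions and future work}
Over constant-domain models on serial frames with path conditions, four bridges account for all interaction between \emph{de re} and \emph{de dicto} knowledge in the syllogistic, and the \emph{de re} fragment needs no RAA. Theorem~\ref{thm.lim} shows how little can be added. In particular, it gives a negative answer, for bounded systems, to the axiomatization problem for AML raised in \cite{Protin,LW23}.

Several questions remain. We have not determined whether $\LDES$ has a complete direct system. Our lower bound uses three agents, so the exact complexity with one or two is left open. Theorem~\ref{thm.lim}(3) does not cover $\LNES$, or a single agent, over arbitrary frames. Finally, Lemma~\ref{lem.frame} relies on the universal form of path conditions, so conditions such as confluence would need a different argument.

\end{document}
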